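\documentclass[11pt,a4paper]{article}
\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage{times,booktabs,amsfonts,amsthm,amsmath}
\usepackage[small]{caption}

\newcommand{\Pol}{\textsf{P}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cost}{\bar u}
\DeclareMathOperator{\capa}{cap}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Chore division on a path:\\ trading pieces for proportionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible chores placed on a path are to be divided among $n$ agents with
additive disutilities. Suppose that a proportional allocation with connected
bundles exists. It is \NP-hard to find one, even approximately. We ask how
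close to proportionality a polynomial algorithm can get if each bundle may
consist of several pieces. For every fixed $0<\gamma<1$ we show that, unless
$\Pol=\NP$, the approximation threshold with $O(n^\gamma)$ pieces per agent is
exactly $\lceil 1/\gamma\rceil$, when each agent may disregard one chore that
on its own does not exceed her proportional share. Without this allowance the
threshold lies between $\lceil 1/\gamma\rceil$ and $\lceil 1/\gamma\rceil+1$.
In particular, every constant factor requires polynomially many pieces. If a
leaf is attached to each vertex of the path, then achieving any constant
factor with $O(n^\gamma)$ pieces is \NP-hard.
\end{abstract}

\section{Introduction}

Think of a road authority that distributes the repairs along a highway among
its crews. The crews have different equipment, so a repair that is routine for
one of them may be very demanding for another. No crew should carry more than
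its fair share of the work, and each would like to be responsible for a single
stretch of road. Even when such a plan exists, computing it is intractable.
The authority can then make two kinds of concession: it can overload the
crews, or it can send a crew to several separate stretches.

We study the rate of exchange between these concessions. \emph{If a
proportional allocation with connected bundles exists, into how many pieces
must an efficient algorithm split a bundle in order to keep everybody within
$c$ times her share?} One might expect that a large constant $c$ and a few
pieces per agent are enough. It turns out that a power of the number of agents
is needed, and that the exponent is a step function of $c$.

\paragraph{Related work}

Connected bundles in a graph of goods were introduced by \citet{BCEIP}.
\citet{BCL} transferred the model to chores. They proved that on a path it is
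\NP-hard to find a connected allocation that is proportional within any
constant factor, even if an exactly proportional one exists, whereas on a star
the exact problem is easy. In their conclusion they suggested allowing $k$
pieces per agent when no connected fair allocation exists. We apply this
relaxation to the instances where one does exist but is hard to find. Further
complexity results for connected bundles of goods are due to \citet{GHS},
\citet{Deligkas} and \citet{Bando}.

Other work keeps the bundles connected and relaxes fairness in terms of single
items; see \citet{Suksompong} for goods and \citet{HvS} for chores.
\citet{BLV} and \citet{SunLi} show that chores on a path always admit a
connected allocation that is envy-free up to one chore. Such guarantees do not
give a constant factor, since the exceptional chore can be far larger than the
share of its recipient.

If the number of pieces is not restricted, our problem is one of scheduling on
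unrelated machines, and the algorithm of \citet{LST} gives the factor $2$. At
the other extreme, set cover with group budgets \citep{CK} gives $O(\log m)$
pieces and the factor $O(\log m)$ for $m$ chores. A special case of that
covering problem on trees, fire containment, has a constant factor
approximation \citep{ABZ}. We are not aware of earlier work that determines
how the factor depends on the number of pieces.

Our algorithm ends with the rounding procedure of \citet{ST}. Our reductions
use a proof system with many provers in the style of \citet{Feige}, and a
version of the long code of \citet{BGS}.

\paragraph{Our contribution}

Disutilities are additive throughout. Call an allocation almost
$c$-proportional if each agent is within $c$ times her share after
disregarding at most one chore that does not itself exceed her share. Consider
instances on a path that have a connected proportional allocation, and fix an
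integer $d$ and $\varepsilon>0$.

For $d\ge1$ we compute in polynomial time an almost
$(d+\varepsilon)$-proportional allocation with $O(n^{1/d})$ pieces per agent.
Our main result is the matching lower bound. For $d\ge2$ the factor
$d-\varepsilon$ is \NP-hard to achieve, even with $n^\beta$ pieces for any
fixed $\beta<1/(d-1)$. For instance, $O(\sqrt n)$ pieces give the factor
$2+\varepsilon$, while $n^{0.99}$ pieces do not give $2-\varepsilon$ unless
$\Pol=\NP$. The algorithm uses only $O(n)$ pieces in total, so the difficulty
lies in spreading the fragmentation evenly among the agents.

We then show that the positive result depends on the path. On combs, which are
trees of maximum degree three, every constant factor is \NP-hard to achieve
with $n^\beta$ pieces, for any fixed $\beta<1$.

Section~\ref{sec:model} contains the definitions. Paths are treated in
Section~\ref{sec:paths} and combs in Section~\ref{sec:combs}, and
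Section~\ref{sec:conclusion} lists open problems. The results are summarized
in Table~\ref{tab:overview}.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
graph & pieces per agent & almost proportional & proportional\\
\midrule
path & $O(n)$ & $1$ & at most $2$\\
path & $O(n^\gamma)$ & $\lceil1/\gamma\rceil$ &
  between $\lceil1/\gamma\rceil$ and $\lceil1/\gamma\rceil+1$\\
comb & $O(n^\gamma)$ & no constant & no constant\\
\bottomrule
\end{tabular}
\caption{The infimum of the factors $c\ge1$ achievable in polynomial time on
instances that have a connected proportional allocation. Here $0<\gamma<1$ is
fixed, and the lower bounds assume $\Pol\ne\NP$.}\label{tab:overview}
\end{table}

\section{Model}\label{sec:model}

We write $[p]=\{1,\dots,p\}$. An instance consists of a set $N=[n]$ of agents,
a graph $G$ whose vertex set $V$ is the set of chores, and functions
$u_i:V\to\mathbb{Q}_{\ge0}$ for $i\in N$. The disutility of a bundle
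$X\subseteq V$ is $u_i(X)=\sum_{v\in X}u_i(v)$, and $u_i(V)=1$ for each $i$.
It is convenient to measure disutility in proportional shares, so we call
$\cost_i(X)=n\,u_i(X)$ the \emph{cost} of $X$ for agent $i$. A chore is
\emph{acceptable} to her if its cost is at most $1$.

An \emph{allocation} $\pi$ is a partition of $V$ into bundles
$\pi(1),\dots,\pi(n)$, some of which may be empty. The \emph{pieces} of a
bundle are the components of the subgraph it induces. An allocation is
\begin{itemize}\itemsep0pt
\item \emph{$k$-valid} if every bundle has at most $k$ pieces;
\item \emph{$c$-proportional} if $\cost_i(\pi(i))\le c$ for all $i\in N$;
\item \emph{almost $c$-proportional} if each agent can bring the cost of her
bundle down to at most $c$ by removing at most one chore acceptable to her.
\end{itemize}
An almost $c$-proportional allocation is $(c+1)$-proportional. More precisely,
it is $(c+\varepsilon)$-proportional if all acceptable chores cost at most
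$\varepsilon$. An instance is \emph{solvable} if it has a $1$-valid
$1$-proportional allocation.

\begin{example}
On the path $v_1,v_2,v_3$ let $u_1=(0,1,0)$ and $u_2=(\frac12,0,\frac12)$. The
allocation $(\{v_1\},\{v_2,v_3\})$ shows that the instance is solvable. In
every $1$-valid allocation somebody has cost at least $1$, while in the
$2$-valid allocation $(\{v_1,v_3\},\{v_2\})$ both agents have cost $0$. Giving
everything to agent $1$ is not almost $1$-proportional: removing $v_2$ would
satisfy her, but $v_2$ is not acceptable to her.
\end{example}

Our hardness results say that it is \NP-hard to distinguish solvable instances
from instances with no allocation of a certain kind. Since a proposed
allocation can be checked efficiently, it is then also \NP-hard to find an
allocation of that kind in solvable instances.

\section{Paths}\label{sec:paths}

In this section $G$ is a path. An \emph{interval} is a nonempty connected set
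of chores.

\subsection{Easy cases}

We shall sort the intervals of a fractional solution into $d$ levels. Every
chore is covered to an extent of about $1/d$ by a single level, and within one
level an interval needs to be cut in only $O(n^{1/d})$ places. Both the levels
and the cuts come from the following observation.

\begin{lemma}\label{lem:mark}
Given weights $w:V\to\mathbb{Q}_{\ge0}$ and $\delta>0$, one can efficiently
mark at most $w(V)/\delta$ chores so that every interval without marked chores
has weight less than $\delta$, and every interval $I$ contains at most
$1+w(I)/\delta$ marked chores.
\end{lemma}
\begin{proof}
Add up the weights from left to right. Whenever the sum is at least $\delta$,
mark the current chore and reset the sum to $0$.
\end{proof}

\begin{theorem}\label{thm:alg}
Fix an integer $d\ge1$ and $\varepsilon>0$. There is a polynomial algorithm
that, for an instance on a path, either reports correctly that it is not
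solvable or returns an $O(n^{1/d})$-valid almost
$(d+\varepsilon)$-proportional allocation. The total number of pieces is
$O(n)$.
\end{theorem}

\begin{proof}
Choose a rational $\delta\in(0,1/2]$ so small that the number $\lambda$
defined by
\[
1/\lambda=(1-\delta)/d-\delta
\]
is positive and satisfies $\lambda+\delta\le d+\varepsilon$. An \emph{option}
is a pair $(i,I)$ of an agent and an interval with $\cost_i(I)\le1$. We look
for numbers $x_{iI}\ge0$, one for each option, such that
\begin{equation}\label{eq:lp}
\sum_I x_{iI}\le1\quad(i\in N),\qquad\qquad
\sum_{(i,I):\,v\in I}x_{iI}=1\quad(v\in V).
\end{equation}
If this linear system is infeasible, the instance is not solvable. Otherwise
fix a solution. The \emph{mass} of a set of options is the sum of their
variables. The total mass is at most $n$. We say that an option meets or
contains a set of chores if its interval does.

\emph{Levels.} Apply Lemma~\ref{lem:mark}, taking as $w(v)$ the mass of the
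options whose right end is $v$. Call the marked chores \emph{posts} and number
them $1,2,\dots$ from the left. With $s=\lfloor(n/\delta)^{1/d}\rfloor+1$,
there are fewer than $s^d$ posts. The level of a post is the largest
$t\in\{0,\dots,d-1\}$ such that $s^t$ divides its number. The level of an
option is the largest level of a post it contains; options without posts have
no level.

The options that contain a given chore and have no level all lie in one
interval without posts, so their mass is less than $\delta$. Hence:
\begin{itemize}
\item[(a)] for each chore $v$ there is a level $t$ such that the options of
level $t$ containing $v$ have mass at least $(1-\delta)/d$.
\end{itemize}
Next let $C$ be a maximal interval containing no post of level greater than
$t$. It contains at most $s-1$ posts of level $t$. Every option of level $t$
that meets $C$ lies in $C$, and so contains one of these posts. By
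\eqref{eq:lp}:
\begin{itemize}
\item[(b)] if $(i,I)$ has level $t$, then the options of level $t$ that meet
$I$ have mass at most $s-1$.
\end{itemize}

\emph{Blocks.} For each level $t$ define weights $w_t$ as follows. An option
$(i,I)$ of level $t$ contributes $x_{iI}\cost_i(v)/\delta$ to every $v\in I$,
and a further $x_{iI}$ to each end of $I$. Its total contribution is at most
$(2+1/\delta)x_{iI}\le2x_{iI}/\delta$. Apply Lemma~\ref{lem:mark} to $w_t$.
The single marked chores and the maximal unmarked intervals partition $V$; we
call them the \emph{$t$-blocks}. Blocks of different levels are regarded as
distinct. Over all levels, at most $2n/\delta^2$ marks are made, so there are
at most $d+4n/\delta^2$ blocks.

An option $(i,I)$ of level $t$ \emph{serves} a $t$-block $J$ if $J\subseteq I$
and either $J$ is a marked chore or $\cost_i(J)\le\delta$. If an option of
level $t$ meets $J$ without serving it, then $J$ is unmarked, and either an
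end of $I$ lies in $J$, or $J\subseteq I$ and $\cost_i(J)>\delta$. In both
cases the option contributes at least $x_{iI}$ to $w_t(J)<\delta$. Thus:
\begin{itemize}
\item[(c)] the options of level $t$ that meet a given $t$-block without
serving it have mass less than $\delta$.
\end{itemize}
By (b), an option $(i,I)$ of level $t$ has $w_t(I)\le2(s-1)/\delta$, so $I$
contains at most $1+2(s-1)/\delta^2$ marked chores. Therefore:
\begin{itemize}
\item[(d)] an option serves at most $3+4(s-1)/\delta^2\le4s/\delta^2$ blocks,
and they are disjoint subsets of its interval.
\end{itemize}

Call a block a \emph{job} if the options serving it have mass at least
$1/\lambda$. By (a) and (c), the jobs cover $V$. For a job $J$, let $y_{iJ}$
be the mass of the options of agent $i$ that serve $J$, divided by the mass of
all options that serve $J$. Then $\sum_iy_{iJ}=1$. From (d) and \eqref{eq:lp}
we get, for every agent $i$,
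\begin{equation}\label{eq:loads}
\sum_J y_{iJ}\,\cost_i(J)\le\lambda,\qquad\qquad
\sum_J y_{iJ}\le4\lambda s/\delta^2 .
\end{equation}

\emph{Rounding.} We now follow \citet{ST}. Give agent $i$ a row of
$k_i=\lceil\sum_Jy_{iJ}\rceil$ slots of size $1$. Fill them one after another
with the amounts $y_{iJ}$, in order of nonincreasing $\cost_i(J)$. This is a
fractional matching between jobs and slots that covers every job. So its
support contains an integral matching that covers every job, and we assign the
jobs accordingly.

The job matched to a slot other than the first costs no more than the
fractional contents of the preceding, full slot. By \eqref{eq:loads}, these
jobs together cost agent $i$ at most $\lambda$. The job in her first slot, if
any, is served by one of her options. Hence it is a single acceptable chore or
it costs at most $\delta$.

The jobs may still overlap. Keep an inclusion-minimal set of jobs covering
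$V$, and order it by left ends; the right ends then increase as well. Remove
from each job the chores of the earlier ones. This gives a partition of $V$
into intervals, of which agent $i$ holds at most $k_i=O(n^{1/d})$. As bundles
have only shrunk, the allocation is almost $(\lambda+\delta)$-proportional.
The total number of pieces is at most the number of blocks.
\end{proof}

\subsection{Hard cases}

We reduce from \textsc{Label Cover}. An instance consists of a bipartite graph
with edge set $E\ne\emptyset$, a set $\Sigma$ of labels, and a relation
$R_e\subseteq\Sigma^2$ for each $e\in E$. A labeling of the vertices satisfies
$e$ if the labels of its left and right ends form a pair in $R_e$. The
\emph{value} of the instance is the largest fraction of edges that a labeling
can satisfy.

\begin{theorem}[\citealp{ALMSS,Raz}]\label{thm:lc}
For every $\xi>0$ there is a finite set $\Sigma$ such that it is \NP-hard to
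distinguish instances of \textsc{Label Cover} over $\Sigma$ of value $1$ from
those of value at most $\xi$.
\end{theorem}

Fix an integer $r\ge2$. A \emph{session} $\rho$ is a choice of an edge
$e_{ab}\in E$ for each pair $1\le a<b\le r$. For $a\in[r]$, the
\emph{question} $q_a(\rho)$ consists of the index $a$ and a sequence of $r-1$
vertices: the right end of $e_{ba}$ for each $b<a$, and the left end of
$e_{ab}$ for each $b>a$. An \emph{answer} is an element of
$\Lambda=\Sigma^{r-1}$, that is, a label for each term of this sequence.
Answers to $q_a(\rho)$ and $q_b(\rho)$, where $a<b$, \emph{agree} in $\rho$ if
their two labels corresponding to $e_{ab}$ satisfy this edge.

Let $Q$ be the set of questions occurring in sessions, and let $\mu$ be the
distribution of $q_a(\rho)$ for uniformly random $a$ and $\rho$. For
$X\subseteq Q$ we thus have
\begin{equation}\label{eq:mu}
\Ex_\rho\,\bigl|\{a\in[r]:q_a(\rho)\in X\}\bigr|=r\mu(X).
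\end{equation}

\begin{lemma}\label{lem:lists}
If the value is $1$, there are answers $\alpha(q)$, $q\in Q$, that pairwise
agree in every session. If the value is at most $\xi$ and each question $q$
has a list $L(q)$ of at most $\ell$ answers, then the fraction of sessions in
which two of the $r$ lists contain agreeing answers is at most
$r^2\ell^2\xi$.
\end{lemma}
\begin{proof}
In the first case, answer according to a labeling that satisfies all edges. In
the second case, fix $a<b$ and all edges of the session except $e_{ab}$. Now
$q_a$ depends only on the left end of $e_{ab}$, and $q_b$ only on its right
end. Label each vertex independently with the relevant coordinate of a random
member of its list, or arbitrarily if the list is empty. An edge for which the
two lists contain agreeing answers is satisfied with probability at least
$1/\ell^2$. So such edges form a fraction at most $\ell^2\xi$ of $E$. It
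remains to sum over the pairs $a<b$.
\end{proof}

Let an integer $d\ge2$ and a number $0<c<d$ be given. Choose
$\eta,\sigma\in(0,1)$ with
\begin{equation}\label{eq:const}
c(1+2\eta)/d\le1-2\sigma,
\end{equation}
and put
\[
\ell=\Bigl\lceil\frac{d^2}{\eta^2\sigma^d}\Bigr\rceil,\quad
a_0=\Bigl\lceil\frac d\eta\Bigr\rceil,\quad
\tau=\Bigl(\frac\sigma2\Bigr)^d,\quad
r=\Bigl\lceil\frac{4a_0}\tau\Bigr\rceil,\quad
\xi=\frac{\tau}{4r^2\ell^2}.
\]
Take an instance from Theorem~\ref{thm:lc} for this $\xi$. We first build a
rooted forest $T$ with levels $0,\dots,d$, and later lay it out on a path.

For $t\in[d]$ let $\Gamma_t$ be the set of all maps $\Lambda\to[d-t+1]$. The
elements of $\Omega_t=\Gamma_1\times\dots\times\Gamma_t$ are called
\emph{records}; $\Omega_0$ contains only the empty record. An answer $\alpha$
\emph{selects} the record $(g_1,\dots,g_t)$ if $g_t(\alpha)=1$ and none of
$g_1(\alpha),\dots,g_{t-1}(\alpha)$ equals $1$. We need two properties.
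\begin{itemize}
\item[(R1)] Every answer selects exactly one nonempty prefix of any record in
$\Omega_d$, because $g_d$ is identically $1$.
\item[(R2)] For a uniformly random $\omega\in\Omega_t$, where $t\in[d]$, the
events ``$\alpha$ selects $\omega$'', $\alpha\in\Lambda$, are independent.
Each has probability
\[
\frac1{d-t+1}\prod_{p=1}^{t-1}\frac{d-p}{d-p+1}=\frac1d .
\]
\end{itemize}

Every node of level $t$ carries a question and a record from $\Omega_t$. Level
$0$ has one root for each question. Suppose that level $t-1$ has been built. A
\emph{family} for $q$ is a possibly empty set of nodes of this level that
carry the question $q$ and have distinct records. For every session $\rho$ and
every tuple $(U_1,\dots,U_r)$, where $U_a$ is a family for $q_a(\rho)$, we
create a \emph{group} $\kappa$ of new nodes of level $t$. For each $a\in[r]$,
each $v\in U_a$ and each $g\in\Gamma_t$, the group contains a new child of
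$v$. This child carries the question $q_a(\rho)$ and the record of $v$
followed by $g$. The new children of the nodes in $U_a$ form the $a$th
\emph{part} of $\kappa$.

A tuple of answers $(\alpha_1,\dots,\alpha_r)$ selects a node in the $a$th
part if $\alpha_a$ selects its record. The \emph{capacity} $\capa(\kappa)$ is
the largest number of nodes of $\kappa$ selected by a tuple of answers that
pairwise agree in $\rho$. It is $0$ if there is no such tuple.

The groups partition the nodes other than the roots. Every node of level less
than $d$ has a child, since a single node is a family. The numbers $r$,
$|\Lambda|$ and $|\Omega_t|$ are constants, so families have constant size,
and the forest and its capacities can be computed in polynomial time.

The idea is that the capacities suffice for cutting all leaves off their roots
when the value is $1$. When the value is small, the children of any large set
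of nodes include many groups whose capacity is only about $1/d$ of their size.
Multiplying the capacities by $c<d$ then leaves a large set uncovered on every
level.

\begin{lemma}\label{lem:yes}
If the value is $1$, there is a set $Y$ of non-root nodes that contains
exactly one node of every path from a root to a leaf, and at most
$\capa(\kappa)$ nodes of every group $\kappa$.
\end{lemma}
\begin{proof}
Take the answers $\alpha(q)$ of Lemma~\ref{lem:lists}. Put a node with
question $q$ into $Y$ if $\alpha(q)$ selects its record. The claims follow
from (R1) and the definition of capacity.
\end{proof}

For a set $W$ of nodes of level $t$, let $X(W)$ be the set of questions $q$
such that the nodes of $W$ with question $q$ carry at least
$\sigma^t|\Omega_t|$ distinct records. We call $W$ \emph{rich} if
$\mu(X(W))\ge(\sigma/2)^t$. The set of all roots is rich, and rich sets are
nonempty.

In the next lemma, capacities have to be respected only on average over
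several sets $B_j$. This will allow us to use one index $j$ for all groups of
a level at once, which is what gives the exact exponent in
Theorem~\ref{thm:hard}.

\begin{lemma}\label{lem:no}
Suppose that the value is at most $\xi$. Let $t\in[d]$, let $W$ be a rich set
of level $t-1$, and let $B_1,\dots,B_p$ be sets of nodes of level $t$ such
that
\[
\frac1p\sum_{j=1}^p|B_j\cap\kappa|\le c\cdot\capa(\kappa)
\]
for every group $\kappa$ of level $t$. Then for some $j$, the set $D_j$ of
those children of nodes of $W$ that are not in $B_j$ is rich.
\end{lemma}

\begin{proof}
Write $X=X(W)$. For each $q\in X$ choose a family $U(q)\subseteq W$ for $q$
with exactly $\lceil\sigma^{t-1}|\Omega_{t-1}|\rceil$ nodes. Let
$\Omega(q)\subseteq\Omega_t$ consist of all extensions of their records. The
sets $\Omega(q)$ have a common size $w\ge\sigma^{t-1}|\Omega_t|$.

For $q\in X$, let $L(q)$ be the set of answers that select more than
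$(1+\eta)w/d$ records of $\Omega(q)$. For $q\notin X$ put $L(q)=\emptyset$. We
claim that $|L(q)|\le\ell$. Let $Z(\omega)$ be the number of answers in $L(q)$
that select $\omega$, minus $|L(q)|/d$. By (R2), the mean of $Z^2$ over
$\Omega_t$ is at most $|L(q)|$. The mean of $Z$ over $\Omega(q)$ is at least
$\eta|L(q)|/d$. By the Cauchy--Schwarz inequality,
\[
|L(q)|\ge\sigma^{t-1}\bigl(\eta|L(q)|/d\bigr)^2,
\]
which proves the claim.

For a session $\rho$ let $A(\rho)=\{a:q_a(\rho)\in X\}$. Call $\rho$
\emph{good} if $|A(\rho)|\ge a_0$ and no two of its lists contain agreeing
answers. Using \eqref{eq:mu}, Lemma~\ref{lem:lists} and $\mu(X)\ge\tau$, we
obtain
\begin{equation}\label{eq:good}
\Ex_\rho\bigl[\,|A(\rho)|\cdot\mathbf{1}_{\rho\text{ good}}\bigr]
\ge r\mu(X)-a_0-r\cdot r^2\ell^2\xi
\ge r\mu(X)-\frac{r\tau}2\ge\frac{r\mu(X)}2 .
\end{equation}

Fix a good session $\rho$ and write $A=A(\rho)$. Consider the group $\kappa$
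of $\rho$ with $U_a=U(q_a(\rho))$ for $a\in A$ and $U_a=\emptyset$ otherwise.
It consists of children of nodes of $W$. For $a\in A$, its $a$th part has $w$
nodes and carries each record of $\Omega(q_a(\rho))$ once. In a tuple of
pairwise agreeing answers, at most one answer belongs to the list of its
question. As $|A|\ge d/\eta$,
\[
\capa(\kappa)\le w+|A|\,\frac{(1+\eta)w}{d}\le\frac{1+2\eta}{d}\,|A|\,w .
\]
Choose $j\in[p]$ uniformly at random. By \eqref{eq:const}, the expected size
of $\kappa\cap D_j$ is at least $2\sigma|A|w$. A part whose question is not in
$X(D_j)$ has fewer than $\sigma^t|\Omega_t|\le\sigma w$ nodes in $D_j$, so
such parts contribute at most $\sigma|A|w$ in total. Every other part
contributes at most $w$. Consequently
\[
\Ex_j\,\bigl|\{a:q_a(\rho)\in X(D_j)\}\bigr|\ge\sigma|A(\rho)|
\]
for every good $\rho$. Averaging over $\rho$ and using \eqref{eq:mu} and
\eqref{eq:good} gives $\Ex_j\,\mu(X(D_j))\ge\sigma\mu(X)/2\ge(\sigma/2)^t$.
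\end{proof}

As in \citet{BCL}, we normalize our instances with the help of dummy agents.
For each agent we shall declare at least one chore \emph{forbidden}, and give
the other chores costs in $[0,1]$. Let the integer $m_0$ bound both the number
of chores and the number of agents, and let $h\ge2$ be an integer.
\emph{Padding to height $h$} means adding agents for whom all chores are
forbidden until $n=(h+1)m_0$. For each agent, the cost still missing to reach
the total $n$ is then spread equally over her forbidden chores. This amount is
at least $hm_0$, so every forbidden chore costs at least $h$.

\begin{theorem}\label{thm:hard}
Fix an integer $d\ge2$, $0<\varepsilon<1$ and $0<\beta<1/(d-1)$. On paths, it
is \NP-hard to distinguish solvable instances from instances that have no
$n^\beta$-valid almost $(d-\varepsilon)$-proportional allocation. This holds
even if all acceptable chores cost at most $\varepsilon$.
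\end{theorem}

\begin{proof}
Build the forest $T$ for $c=d-\varepsilon/3$, and let $|T|$ be its number of
nodes. Put
\[
M_d=\lceil3/\varepsilon\rceil,\qquad H=2(d+1)|T|M_d,\qquad
\theta=1-\beta(d-1),
\]
and let $M_1=\dots=M_{d-1}=M$, where $M=(HM_d)^{\lceil1/\theta\rceil}$. An
\emph{address} of length $t$ is an element of $[M_1]\times\dots\times[M_t]$.

There is a chore $(v,z)$ for every leaf $v$ of $T$ and every address $z$ of
length $d$. Let $v_t$ denote the node of level $t$ on the path from the root
to $v$. We arrange the chores on a path in the lexicographic order of the
sequences $(v_1,z_1,v_2,z_2,\dots,v_d,z_d)$, and append one extra chore.

Let $v$ be a node of level $t\ge1$, let $z$ be an address of length $t-1$ and
let $j\in[M_t]$. The \emph{segment} $S(v,z,j)$ consists of the chores whose
leaf lies in the subtree of $v$ and whose address begins with $(z,j)$. Both
$S(v,z,j)$ and $I(v,z)=\bigcup_{j}S(v,z,j)$ are intervals.

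For every group $\kappa$ of level $t$ and every address $z$ of length $t-1$
there are $\capa(\kappa)$ agents of \emph{type} $(\kappa,z)$. The segments of
such an agent are the pairwise disjoint sets $S(v,z,j)$ with $v\in\kappa$ and
$j\in[M_t]$. In each of her segments, the first chore costs her $1/M_t$ and
the other chores cost $0$. All remaining chores are forbidden to her. One
further agent has cost $0$ for the extra chore, and every other chore is
forbidden to her.

We pad to height $d$ with $m_0=2|T|M_dM^{d-1}$. Then $n=HM^{d-1}$, so the
instance has polynomial size, and
\begin{equation}\label{eq:pieces}
n^\beta\le HM^{1-\theta}\le M/M_d\le\varepsilon M/3 .
\end{equation}
Forbidden chores are not acceptable, so every acceptable chore costs at most
$1/M_d\le\varepsilon/3$.

Suppose first that the value is $1$, and take $Y$ from Lemma~\ref{lem:yes}.
For every type $(\kappa,z)$, give the intervals $I(v,z)$ with
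$v\in Y\cap\kappa$ to distinct agents of this type. Each of them costs its
recipient exactly $1$. Together with the extra chore, which goes to its own
agent, these intervals partition the path. So the instance is solvable.

Now let the value be at most $\xi$, and suppose that $\pi$ is an
$n^\beta$-valid almost $(d-\varepsilon)$-proportional allocation. Every agent
has cost at most $d-2\varepsilon/3$, so nobody receives a forbidden chore. We
claim that the bundle of an agent whose group has level $t$ meets at most
$cM_t$ of her segments. It contains the first chore of at most
$(d-2\varepsilon/3)M_t$ of them. For $t=d$ this settles the claim, as the
segments are single chores. For $t<d$, a segment that meets the bundle but
whose first chore is not in it contains the left end of a piece. By
\eqref{eq:pieces} there are at most $\varepsilon M/3$ such segments, and the
claim follows.

Let $W_0$ be the set of roots. We choose indices $z_1,\dots,z_d$ and rich sets
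$W_1,\dots,W_d$ in turn. Suppose that $z=(z_1,\dots,z_{t-1})$ and $W_{t-1}$
have been chosen. For $j\in[M_t]$, let $B_j$ be the set of nodes $v$ of level
$t$ such that $S(v,z,j)$ meets the bundle of an agent of type $(\kappa,z)$,
where $\kappa$ is the group of $v$. By the claim,
\[
\sum_{j=1}^{M_t}|B_j\cap\kappa|\le cM_t\capa(\kappa)
\]
for every group $\kappa$ of level $t$. Lemma~\ref{lem:no} gives an index $z_t$
such that the children of nodes of $W_{t-1}$ outside $B_{z_t}$ form a rich set
$W_t$.

Finally, take a leaf $v\in W_d$ and consider the chore $(v,(z_1,\dots,z_d))$.
It is not forbidden to its recipient. So for some $t$ she has the type
$(\kappa,(z_1,\dots,z_{t-1}))$, where $\kappa$ is the group of $v_t$. The
chore lies in $S(v_t,(z_1,\dots,z_{t-1}),z_t)$, so $v_t$ belongs to the set
$B_{z_t}$ of step $t$. On the other hand $v\in W_d$ implies $v_t\in W_t$,
which is a contradiction.
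\end{proof}

Together, Theorems~\ref{thm:alg} and~\ref{thm:hard} answer our question.

\begin{cor}\label{cor:main}
Assume $\Pol\ne\NP$ and fix $0<\gamma<1$. Consider polynomial algorithms that
return an $O(n^\gamma)$-valid allocation for every solvable instance on a
path. The infimum of the constants $c$ for which such an algorithm can
guarantee almost $c$-proportionality is $\lceil1/\gamma\rceil$. For
$c$-proportionality, the infimum lies between $\lceil1/\gamma\rceil$ and
$\lceil1/\gamma\rceil+1$.
\end{cor}
\begin{proof}
For $d=\lceil1/\gamma\rceil$ we have $d\ge2$ and $1/d\le\gamma<1/(d-1)$. The
upper bounds follow from Theorem~\ref{thm:alg}. For the lower bounds, apply
Theorem~\ref{thm:hard} with $\gamma<\beta<1/(d-1)$; for large $n$, an
$O(n^\gamma)$-valid allocation is $n^\beta$-valid.
\end{proof}

Read the other way round, for a non-integer $c>1$, almost $c$-proportionality
can be achieved on solvable path instances with $O(n^{1/\lfloor c\rfloor})$
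pieces per agent, and with no smaller exponent unless $\Pol=\NP$.

\section{Combs}\label{sec:combs}

A \emph{comb} is obtained from a path, its \emph{spine}, by attaching one new
leaf, a \emph{tooth}, to every vertex. Two agents who share the teeth along a
stretch of the spine cannot both use that stretch to connect them. This is
enough to destroy the trade-off of Corollary~\ref{cor:main}.

\begin{theorem}\label{thm:comb}
Fix $c\ge1$ and $0<\beta<1$. On combs, it is \NP-hard to distinguish solvable
instances from instances that have no $n^\beta$-valid $c$-proportional
allocation.
\end{theorem}

\begin{proof}
We use the sessions of Section~\ref{sec:paths} with $r=\lfloor c\rfloor+1$ and
$\xi=1/(2r^2)$. A \emph{conflict} is a session $\rho$ together with answers
$\alpha_1,\dots,\alpha_r$, no two of which agree in $\rho$.

Let $M$ be an integer to be chosen below. The comb is a concatenation of
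smaller combs $C(q,j)$, $q\in Q$, $j\in[M]$, called \emph{sections}, in
lexicographic order. Each section has one unlabeled tooth. In addition, for
every conflict $(\rho,\alpha_1,\dots,\alpha_r)$, every $j\in[M]$ and every
$a\in[r]$, the section $C(q_a(\rho),j)$ has a tooth labeled $\alpha_a$.

For every conflict and every $j$ there is a \emph{conflict agent}, who has
cost $1$ for each of the $r$ corresponding teeth. For every $q\in Q$ and
$\alpha\in\Lambda$ there is a \emph{spine agent} $(q,\alpha)$. She has cost
$0$ for all vertices of $C(q,1),\dots,C(q,M)$ except the teeth labeled
$\alpha$. Chores for which no cost has been specified are forbidden, and we
pad to height $r$. We can take $n=HM$, where $H$ is polynomially bounded and
independent of $M$. Since $\beta<1$, there is a polynomially bounded $M$ with
\begin{equation}\label{eq:comb}
M>2\,|Q|\,|\Lambda|\,n^\beta .
\end{equation}

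Suppose that the value is $1$, and take the answers $\alpha(q)$ of
Lemma~\ref{lem:lists}. Each spine agent $(q,\alpha(q))$ receives all chores
that cost her $0$; they form a connected set. As these answers pairwise agree,
at most one tooth of each conflict agent is left over, and she receives it. So
the instance is solvable.

Now let the value be at most $\xi$, and suppose that $\pi$ is $n^\beta$-valid
and $c$-proportional. Nobody receives a forbidden chore. Say that a piece of a
spine agent \emph{spoils} $j$ if it meets some section $C(q,j)$ without
containing its whole spine. A piece contains the whole spine of every section
it meets, except possibly the first and the last. It therefore spoils at most
two indices, and by \eqref{eq:comb} some $j$ is not spoiled at all.

For this $j$ and each $q$, the spine of $C(q,j)$ belongs to a single agent
$(q,\alpha(q))$, and no other spine agent has a chore in this section. By
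Lemma~\ref{lem:lists} with $\ell=1$, there is a session in which no two of the
answers $\alpha(q)$ agree. With these answers it forms a conflict. The $r$
teeth of this conflict with index $j$ are forbidden to the holders of the
adjacent spines. Hence they all go to their conflict agent, whose cost is then
$r>c$, a contradiction.
\end{proof}

As an almost $c$-proportional allocation is $(c+1)$-proportional,
Theorem~\ref{thm:comb} gives both entries in the last row of
Table~\ref{tab:overview}.

\section{Conclusion and open problems}\label{sec:conclusion}

We have studied how much connectivity an efficient algorithm must give up when
a connected proportional allocation of additive chores exists. Assuming
$\Pol\ne\NP$, the threshold for almost proportionality on a path with
$O(n^\gamma)$ pieces per agent, $0<\gamma<1$, is $\lceil1/\gamma\rceil$. On a
comb no constant factor is possible with this number of pieces.

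For proportionality without the allowance of one chore, our bounds differ by
$1$. The difference shrinks to $0$ with the cost of the largest acceptable
chore, since Theorem~\ref{thm:hard} needs only very small ones. We do not know
the exact threshold in general. The extra unit is the familiar loss from
rounding on unrelated machines.

Our lower bounds concern constant factors, and it would be interesting to know
the trade-off when the factor grows with $n$. One can also ask which graphs
other than paths admit a constant factor with $n^\gamma$ pieces for some
$\gamma<1$, and what the corresponding trade-off is for goods.

\begin{thebibliography}{99}\small\itemsep0pt

\bibitem[Adjiashvili et~al.(2016)]{ABZ}
D.~Adjiashvili, A.~Baggio and R.~Zenklusen.
Firefighting on trees beyond integrality gaps. arXiv:1601.00271, 2016.

\bibitem[Arora et~al.(1998)]{ALMSS}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan and M.~Szegedy.
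Proof verification and the hardness of approximation problems.
\emph{Journal of the ACM}, 45(3), 1998.

\bibitem[Bandopadhyay et~al.(2026)]{Bando}
S.~Bandopadhyay, A.~Datta, P.~Dey, A.~Hota and A.~Sahu.
Fair, efficient and connected allocations on graphs. arXiv:2608.18703, 2026.

\bibitem[Bellare et~al.(1998)]{BGS}
M.~Bellare, O.~Goldreich and M.~Sudan.
Free bits, PCPs, and nonapproximability: towards tight results.
\emph{SIAM Journal on Computing}, 27(3), 1998.

\bibitem[Bil\`o et~al.(2026)]{BLV}
V.~Bil\`o, M.~Loebl and C.~Vinci.
Approximately envy-free and equitable allocations of indivisible items for
non-monotone valuations. In \emph{AAAI}, 2026.

\bibitem[Bouveret et~al.(2017)]{BCEIP}
S.~Bouveret, K.~Cechl\'arov\'a, E.~Elkind, A.~Igarashi and D.~Peters.
Fair division of a graph. In \emph{IJCAI}, 2017.

\bibitem[Bouveret et~al.(2018)]{BCL}
S.~Bouveret, K.~Cechl\'arov\'a and J.~Lesca.
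Chore division on a graph. arXiv:1812.01856, 2018.

\bibitem[Chekuri and Kumar(2004)]{CK}
C.~Chekuri and A.~Kumar.
Maximum coverage problem with group budget constraints and applications.
In \emph{APPROX}, 2004.

\bibitem[Deligkas et~al.(2021)]{Deligkas}
A.~Deligkas, E.~Eiben, R.~Ganian, T.~Hamm and S.~Ordyniak.
The parameterized complexity of connected fair division.
In \emph{IJCAI}, 2021.

\bibitem[Feige(1998)]{Feige}
U.~Feige. A threshold of $\ln n$ for approximating set cover.
\emph{Journal of the ACM}, 45(4), 1998.

\bibitem[Goldberg et~al.(2020)]{GHS}
P.~W. Goldberg, A.~Hollender and W.~Suksompong.
Contiguous cake cutting: hardness results and approximation algorithms.
\emph{Journal of Artificial Intelligence Research}, 69, 2020.

\bibitem[H\"ohne and van Stee(2021)]{HvS}
F.~H\"ohne and R.~van Stee.
Allocating contiguous blocks of indivisible chores fairly.
\emph{Information and Computation}, 281, 2021.

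\bibitem[Lenstra et~al.(1990)]{LST}
J.~K. Lenstra, D.~B. Shmoys and \'E.~Tardos.
Approximation algorithms for scheduling unrelated parallel machines.
\emph{Mathematical Programming}, 46, 1990.

\bibitem[Raz(1998)]{Raz}
R.~Raz. A parallel repetition theorem.
\emph{SIAM Journal on Computing}, 27(3), 1998.

\bibitem[Shmoys and Tardos(1993)]{ST}
D.~B. Shmoys and \'E.~Tardos.
An approximation algorithm for the generalized assignment problem.
\emph{Mathematical Programming}, 62, 1993.

\bibitem[Suksompong(2019)]{Suksompong}
W.~Suksompong. Fairly allocating contiguous blocks of indivisible items.
\emph{Discrete Applied Mathematics}, 260, 2019.

\bibitem[Sun and Li(2026)]{SunLi}
A.~Sun and B.~Li. Connected EF1 allocations exist in discrete chore cutting.
arXiv:2609.32545, 2026.

\end{thebibliography}
\end{document}
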